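\documentclass[prb,preprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}

\title{Impartial and Unbiased Apportionment by Counting Seats in Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hyman and Tideman showed that a density for state populations, fixed in advance, yields an apportionment method that is unbiased for every ``family'' of states and avoids the Alabama and New States paradoxes. We give a simpler proof by counting seats in layers: all first seats, all second seats, and so on. One counting identity replaces their integration by parts and implicit differentiation, and the proof holds whenever the cumulative distribution function is continuous. The same identity shows that Webster's method for families, with a fixed rule for ties, avoids the Alabama paradox.
\end{abstract}

\maketitle

\section{Introduction}
After each census, the states' fractional shares of the U.S. House of Representatives must be turned into whole seats. A good rule for doing so should favor no size of state. It should also not take a seat from a state because the House has grown (the Alabama paradox) or because another state has joined the Union (the New States paradox) \cite{BY}. Hyman and Tideman \cite{HT} reconciled these demands. They group states whose quotas have the same integer part into a family, and call a method unbiased if each family's expected seats equal its expected quota.

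We give a simpler proof of their main theorem. Let $D$ be the target district size, and let $r(f,D)$ be the mark between $f$ and $f+1$ at which quotas begin to be rounded up. \emph{Suppose that state populations are drawn from a fixed distribution on the positive reals with a continuous cumulative distribution function $I$. Then the marks are unbiased if and only if each $r=r(f,D)$ satisfies}
\begin{equation}\label{mark}
I(rD)=\int_f^{f+1}I(tD)\,dt .
\end{equation}
\emph{This equation always has a solution in $[f,f+1]$, and only one if $I$ is strictly increasing. The method that uses these marks, taking the largest solution when there are several, avoids the Alabama and New States paradoxes.} Hyman and Tideman assume a density and invert $I$, so their theorem is contained in this statement.

Section \ref{history} reviews earlier work and section \ref{families} gives the definitions. The proof is in sections \ref{layers} and \ref{unbiased}. The remaining sections treat companion results of Hyman and Tideman. Section \ref{impartial} deals with Webster's method for families. Section \ref{power} covers power laws, which cannot be normalized, and supplies a proof of the assertion that only they give marks independent of $D$.

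\section{Earlier Work.}\label{history}
Balinski and Young \cite{BY} showed that Webster's method is unbiased for uniformly distributed populations. For a general density $p$, Hyman and Tideman \cite{HT} write a family's expected seats and expected quota as three integrals, and integrate by parts to reach Eq.~(\ref{mark}). To exclude the Alabama paradox they differentiate that equation with respect to $D$ and deduce $d\log r/d\log D\ge-1$. This step needs a differentiable mark and $p(rD)>0$. For Webster's method for families they give a separate argument, which follows states as they cross from one family to the next. We know of no other proofs of these results. The methods and Eq.~(\ref{mark}) are theirs, and the form of the equation with fixed limits of integration appears in their treatment of the lognormal distribution.

Counting by layers is an old device, familiar as conjugation of partitions and as the layer cake representation \cite{LL}. Actuaries have long moved a distribution onto a grid while preserving its mass and mean on each cell \cite{GJ,CD}, and the seat distribution determined by Eq.~(\ref{mark}) is an instance of that construction. We also recall, without having been able to check the record, informal online proposals from about 2007 by Mike Ossipoff and Warren D. Smith to remove bias between consecutive integer quotas or for an assumed distribution of populations. Our contribution is the observation that a family and a layer have the same rounding error, and the proofs that follow from it.

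\section{Families and Paradoxes.}\label{families}
There are $N$ states. State $c$ has population $v_c>0$, quota $q_c=v_c/D$, and $s_c$ seats. The size of the House is adjusted by varying $D>0$. For $f=0,1,2,\dots$, the $f$ family consists of the states with $f\le q_c<f+1$. Each of its members receives $f$ or $f+1$ seats. We write $S_f$ for the family's total seats and $Q_f$ for its total quota.

A method with rounding marks $r(f,D)\in[f,f+1]$ gives a member of the $f$ family $f+1$ seats exactly when $q_c\ge r(f,D)$. It is unbiased if the expected values satisfy $\langle S_f\rangle=\langle Q_f\rangle$ for all $f$ and $D$. The classical divisor methods use marks that do not depend on $D$.

As in Hyman and Tideman's paper, a method avoids the Alabama paradox if decreasing $D$ never costs a state a seat. It avoids the New States paradox if adding a state at fixed $D$ leaves the other states' seats unchanged.

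These conditions imply the usual ones in terms of House size. By the first, of any two apportionments of the same states, one gives every state at least as many seats as the other. So a larger House harms no state, and Houses of equal size are apportioned identically. If the second condition also holds, and the House grows by exactly the seats that a new state receives, then the old states keep their total and therefore their individual seats.

\section{Layers of Seats.}\label{layers}
Picture each state's seats as a stack. The $f$ layer consists of the $(f+1)$st seat of every state that has one. Its size, $A_f$, is the number of states with more than $f$ seats.

Picture each quota in the same way, as a column of height $q_c$. The quota of the $f$ layer, $C_f$, is the total length of the columns between heights $f$ and $f+1$. If $n(v)$ is the number of states with population at least $v$, then $n(tD)$ columns reach height $t$, so
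\begin{equation}\label{layerquota}
C_f=\int_f^{f+1}n(tD)\,dt .
\end{equation}

Now count each state's contribution to $A_f-C_f$. A state in a lower family contributes $0-0$. A state in a higher family contributes $1-1$. A state in the $f$ family contributes $(s_c-f)-(q_c-f)=s_c-q_c$. Therefore
\begin{equation}\label{identity}
S_f-Q_f=A_f-C_f .
\end{equation}
\emph{The $f$ family and the $f$ layer have the same rounding error.}

\section{Unbiased Marks and the Paradoxes.}\label{unbiased}
With the mark $r=r(f,D)$, a state of any family has more than $f$ seats exactly when its population is at least $rD$. Thus $A_f=n(rD)$. Since $\langle n(v)\rangle=N(1-I(v))$, the expected value of Eq.~(\ref{identity}) is
\begin{equation}\label{bias}
\langle S_f\rangle-\langle Q_f\rangle=N\left(\int_f^{f+1}I(tD)\,dt-I(rD)\right).
\end{equation}
So the marks are unbiased exactly when Eq.~(\ref{mark}) holds. The integral lies between $I(fD)$ and $I((f+1)D)$. By continuity there is a solution in $[f,f+1]$, and a largest one. If $I$ is strictly increasing there is only one.

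For the largest solution, the population $rD$ needed for an $(f+1)$st seat is the largest number $R$ satisfying
\begin{equation}\label{bounds}
R\le(f+1)D\qquad\text{and}\qquad I(R)\le\int_f^{f+1}I(tD)\,dt .
\end{equation}
Decreasing $D$ raises neither right-hand side. Hence it cannot raise the population needed for any seat, and there is no Alabama paradox. A state's seats depend only on $D$ and its own population, so there is no New States paradox. This completes the proof of the main theorem.

Two remarks explain the form of the statement. First, the choice of the largest solution matters only for populations of total probability zero. Suppose that with some other unbiased marks a state loses its $(f+1)$st seat when $D$ falls to $D'$, so that $rD\le v_c<r'D'$ with $r'=r(f,D')$. Equation (\ref{mark}) gives $I(r'D')\le I(rD)$, so $v_c$ lies in an interval of positive length on which $I$ is constant. There are countably many maximal intervals of this kind, and each has probability zero.

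Second, continuity cannot simply be dropped. If every state is certain to have the same population $v$, and $v/D$ is not an integer, then any mark rounds all the states in the same direction and is biased.

\section{Webster's Method for Families.}\label{impartial}
Hyman and Tideman's impartial version of Webster's method gives the $f$ family $S_f=\lfloor Q_f+\frac12\rfloor$ seats. Every member receives $f$ seats, and the rest go one each to the largest members. States of equal population are ranked in a fixed order.

The states with more than $f$ seats are then the $A_f$ largest states in the country. By Eq.~(\ref{identity}), $A_f-C_f$ lies in $(-\frac12,\frac12]$, so $A_f=\lfloor C_f+\frac12\rfloor$. Hence the $j$th largest state has more than $f$ seats exactly when
\begin{equation}\label{webster}
j\le\frac12+\int_f^{f+1}n(tD)\,dt .
\end{equation}
Decreasing $D$ cannot lower the right-hand side. \emph{With ties settled in this fixed way, Webster's method for families avoids the Alabama paradox.}

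An example of theirs shows why layers are easier to follow than families. Two states have quotas $0.999$ and $1.430$, which a small decrease in $D$ turns into $1.001$ and $1.433$. The family quotas $(Q_0,Q_1)$ jump from $(0.999,1.430)$ to $(0,2.434)$. The layer quotas $(C_0,C_1)$ merely rise from $(1.999,0.430)$ to $(2,0.434)$.

\section{Power Laws and Divisor Methods.}\label{power}
Hyman and Tideman also use the weights $p(v)=v^{\beta-1}$ on all positive $v$. Here $I(v)=v^\beta/\beta$, or $\log v$ if $\beta=0$, and the total weight is infinite. Our proof covers any continuous nondecreasing $I$ on the positive reals, with expected values read as integrals against $dI$, subject to one proviso for $f=0$. For a single state, Eq.~(\ref{identity}) says
\begin{equation}
S_f-Q_f=\int_f^{f+1}\bigl(n(rD)-n(tD)\bigr)\,dt .
\end{equation}
For each $t$, the integrand is plus or minus the indicator of the populations between $rD$ and $tD$, and its integral against $dI$ is $I(tD)-I(rD)$. So Eq.~(\ref{bias}) and its consequences hold for $f\ge1$, and for $f=0$ provided that $I$ is integrable near zero. Otherwise, as for $\beta\le-1$, the expected quota $\langle Q_0\rangle$ is infinite. We then follow their convention $r(0,D)=0$, which causes neither paradox.

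For a power law, $D$ cancels from Eq.~(\ref{mark}). When $\beta\ne0$ what remains is $r^\beta=\int_f^{f+1}t^\beta\,dt$, which gives Webster's method at $\beta=1$ and the Huntington-Hill method at $\beta=-2$. These marks are Stolarsky means, whose divisor methods were studied by Lauwers and Van Puyenbroeck \cite{LV}. Hyman and Tideman assert the converse on the informal ground that only power laws look the same at all scales. The main theorem does not depend on it, but we include a proof.

Let $I$ be continuous, nondecreasing, and not constant. Suppose that for each $f\ge1$ a single mark $r_f$ solves Eq.~(\ref{mark}) for all $D$. Assume first that $I$ is smooth, and fix $v$ with $p(v)=I'(v)>0$. Put $h=1/(f+\frac12)$ and $\epsilon=hr_f-1$, so that $|\epsilon|\le h/2$. At $D=hv$, Eq.~(\ref{mark}) reads
\begin{equation}
I(v+\epsilon v)-I(v)=\int_{-1/2}^{1/2}\bigl(I(v+uhv)-I(v)\bigr)\,du .
\end{equation}
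As $f\to\infty$, the left side is $\epsilon v\,(p(v)+o(1))$ and the right side is $h^2v^2(p'(v)/24+o(1))$. Therefore
\begin{equation}\label{exponent}
\frac{vp'(v)}{p(v)}=\lim_{f\to\infty}\frac{24\epsilon}{h^2}.
\end{equation}
The limit depends only on the marks; call it $\beta-1$. On a maximal interval where $p>0$, the density is thus a positive multiple of $v^{\beta-1}$. Such a function cannot tend to zero at a positive finite endpoint, so the interval is all of $(0,\infty)$.

If $I$ is not smooth, replace it by $J(v)=\int I(uv)\phi(u)\,du$, where $\phi$ is a smooth probability density supported close to $1$. Then $J$ is smooth, nondecreasing, and not constant, and it satisfies Eq.~(\ref{mark}) with the same marks. So $J$ has the form $a+bv^\beta$, or $a+b\log v$ if $\beta=0$, with $\beta$ independent of $\phi$. As the support of $\phi$ shrinks to $1$, $J$ tends pointwise to $I$, which therefore has the same form. \emph{Among nonconstant continuous cumulative distribution functions, normalized or not, only power laws on the whole positive axis have unbiased marks independent of $D$.}

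None of these functions is bounded. So for a probability distribution with continuous $I$, such as a lognormal, the method of section \ref{unbiased} has $r(f,D)<r(f,D')$ for some $f$, $D$, and $D'$. To see the effect on apportionments, note that this method gives exactly $g$ seats to an integer quota $g$. Indeed, if the mark $g$ solves Eq.~(\ref{mark}) for the $g$ family, then $I$ is constant on $[gD,(g+1)D]$, and the largest solution is $g+1$.

Take any $q$ with $r(f,D)<q<r(f,D')$, and an integer $g$ so large that $q(g+1)/g<r(f,D')$. At $D$, two states with quotas $q$ and $g$ receive $f+1$ and $g$ seats. At $D'$, two states with quotas $q(g+1)/g$ and $g+1$ receive $f$ and $g+1$ seats. The ratio of populations and the size of the House are the same, yet the apportionments differ. This is not a tie, since it persists when $q$ is varied slightly. A divisor method is unaffected by a common rescaling of the populations. \emph{For a probability distribution with continuous $I$, the method of section \ref{unbiased} is therefore never a divisor method.}

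\section{Conclusion.}
A family gains and loses members as the district size changes, while a layer is always a sum over all the states, and its quota cannot fall when the district size decreases. The two have the same rounding error. Matching each layer's quota on average, for a fixed continuous distribution, gives Hyman and Tideman's unbiased method. Matching it to the nearest integer, with a fixed rule for ties, gives Webster's method for families. In both cases, immunity to the Alabama paradox comes from the monotonicity of the layer's quota.

\end{document}
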